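# Stretched-exponential error bursts in ellipsoidal state estimation with a switching gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the error of the switching-gain ellipsoidal estimator of Becis-Aubry can become. The plant is time-invariant, has real positive eigenvalues and full-rank bounded process noise, and is observable from one strip measurement per step.

The worst-case error is bounded if and only if at most one eigenvalue, counted with multiplicity, is at least 1. Over $k$ steps it never exceeds $e^{C\sqrt k}$. With two distinct eigenvalues above 1 it reaches $e^{c\sqrt k}$, even without noise. For simple spectra we bracket the constant in the exponent explicitly, and we find its exact value for a class that includes all plants with two or three eigenvalues above 1.

## 1 INTRODUCTION

An ellipsoidal estimator has one free weight at each measurement. Fogel and Huang [FH82] chose it to minimize the size of the new ellipsoid. Another line of work [DH87, TWS97] minimizes a bound on a Lyapunov function of the error. This second choice was developed for state estimation in [BBD08, SLZ18], with the aim of input-to-state stability (ISS).

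In [Bec20] it takes a simple closed form. The center is projected onto the measurement strip when it lies outside, and nothing is done otherwise. Theorem 5.2 of that paper asserts a bounded ellipsoid and an ISS error under observability and controllability. The longer version [Bec22] keeps this criterion, with an ISS statement.

On an unstable plant, the ellipsoid plainly grows for as long as the predictions are correct. This need not harm the *estimate*, which is corrected as soon as it leaves the strip. We therefore ask what happens to the center: does its error stay bounded, and if not, how fast can it grow? We have not found this question treated in the literature.

The answer comes from a competition. During $T$ quiet steps, the ellipsoid becomes exponentially elongated along the fastest mode. An error in a slower unstable mode is then corrected in the wrong direction and keeps growing. Each correction shortens the long axis by a power of the current error, so $t$ corrections remove a factor $e^{\Theta(t^2)}$ of elongation. The burst thus lasts about $\sqrt T$ steps. For one sensor and real positive eigenvalues, we prove that no admissible disturbance produces a larger order of growth. Observability and controllability of the plant are therefore not enough for ISS (see Remark 5.1).

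Bursts after covariance wind-up are classical in adaptive control [FKY81, And85], where they come from a lack of excitation. Here the plant is observable and is measured at every step. Our upper bounds use total positivity [Kar68] and Jacobi's representation of least squares [BT90]. Vandermonde-type estimates for irregular samples also appear in the study of intermittent Kalman filters [PS13].

Section 2 states the problem. Sections 3 and 4 analyse the two stages of the estimator. Section 5 contains the main results, Section 6 gives examples and Section 7 concludes. The two longer proofs are in the Appendix.

**Notations and definitions**

1. $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf i_j$ is the $j$th unit vector. Symmetric matrices are compared in the positive semidefinite order.
2. $\mathcal E(\hat x,S):=\{\hat x+S^{1/2}z:\|z\|\le1\}$.
3. $c,C$ are positive constants that may change from line to line. They, and the terms $O(\cdot)$ and $o(\cdot)$, depend on the model but not on the trajectory.
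4. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Products of TN matrices are TN, by the Cauchy–Binet formula.

## 2 PROBLEM FORMULATION

Consider the system in $\mathbb R^n$, $n\ge2$,
$$x_{k+1}=Ax_k+w_k,\qquad w_k=R\nu_k,\quad\|\nu_k\|_\infty\le1,\qquad x_0\in\mathcal E(\hat x_0^+,S_0^+),$$
$$y_k=f^\top x_k+v_k,\qquad|v_k|\le\gamma,\quad k\ge1.$$
A known input would cancel from the error and is omitted. We write the estimator of [Bec20, Theorems 3.2 and 4.7] in terms of the full shape matrix $S$, denoted $\varsigma P$ there. A superscript $+$ marks corrected quantities.

Let $R_i$ be the columns of $R$, $\bar\mu:=\sum_i\|R_i\|$ and $\bar R:=\sum_iR_iR_i^\top/\|R_i\|$. The prediction is $\hat x_{k+1}=A\hat x_k^+$ and
$$S_{k+1}=\Big(1+\frac{\bar\mu}{\mu_k}\Big)AS_k^+A^\top+q_k\bar R,\qquad\mu_k:=\sqrt{\operatorname{tr}AS_k^+A^\top},\quad q_k:=\mu_k+\bar\mu.\tag{1}$$
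The first term is zero if $S_k^+=0$.

For the correction, drop the index $k$ and put
$$\theta:=f^\top Sf,\qquad K:=Sf/\theta,\qquad d:=\max(|y-f^\top\hat x|-\gamma,0).$$
If $d=0$, nothing changes and $\beta:=0$. Otherwise $\hat x^+=\hat x+\operatorname{sgn}(y-f^\top\hat x)\,dK$ and
$$S^+=\Big(1-\frac{d^2}\theta\Big)(S-\beta\theta KK^\top),\qquad\beta:=\frac d{d+\min\{\gamma,(\sqrt\theta-d)/2\}}.\tag{2}$$
The minimum accounts for the clipping of the strip to the ellipsoid. If there are $p$ sensors, they are processed in turn.

The ellipsoids always contain the state [Bec20, Theorem 5.1(1)]. The errors $e:=x-\hat x$ and $e^+:=x-\hat x^+$ therefore satisfy
$$e_{k+1}=Ae_k^++w_k,\qquad|f^\top e|-2\gamma\le d\le|f^\top e|\le\sqrt\theta.\tag{3}$$

**Assumptions 2.1.** Throughout, $A$ is invertible, $R$ has rank $n$ and nonzero columns, $S_0^+>0$ and $\gamma>0$. Where indicated, we also assume:

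**(P)** There is one sensor, $(A,f^\top)$ is observable, and the eigenvalues of $A$ are real and positive. With multiplicity, they are $a_1\ge\dots\ge a_n>0$.

**Aims 2.2.** Let
$$E_k:=\sup\ \max_{1\le t\le k}\|e_t^+\|,$$
the supremum being over all admissible initial states and disturbances. We want to decide when $E_k$ is bounded, and to find its growth when it is not.

## 3 Time update (prediction stage)

The following bounds hold for any number of sensors.

**Lemma 3.1.** For $k\ge1$:

1. $S_k\ge c\|S_k\|^{1/2}I$, $S_k\ge cI$ and $q_k\le C\|S_k\|^{1/2}$.
2. $AS_k^+A^\top\le S_{k+1}\le AS_k^+A^\top+Cq_kI$.
3. Suppose $A$ has spectral radius $\rho_1>1$. If $\Pi$ is a spectral projector of $A$ and $A\Pi$ has spectral radius $\rho$, then $\|\Pi S_k\Pi^\top\|\le\max(\rho^2,\rho_1)^ke^{o(k)}$.

**Proof.** Since $\operatorname{tr}\bar R=\bar\mu$, (1) gives $\operatorname{tr}S_k=q_{k-1}^2$. Item 1 follows from $S_k\ge q_{k-1}\bar R$, $q_{k-1}\ge\bar\mu$ and $S_k^+\le S_k$. Item 2 follows from $AS_k^+A^\top\le\mu_k^2I$.

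For any $\rho'$ above the spectral radius, choose coordinates in which $\|A\|\le\rho'$. Then
$$\|S_{k+1}\|^{1/2}\le\rho'\|S_k\|^{1/2}+C.\tag{4}$$
Hence $q_k\le\rho_1^ke^{o(k)}$. Iterating item 2 and applying $\Pi$ gives item 3. ∎

We will change coordinates several times. The scalars $q_k,\mu_k,\theta_k,d_k$ keep their values, the matrices $S_k,\bar R$ change by congruence, and the inequalities persist with other constants.

## 4 Measurement update (correction)

### 4.1 A gain bound that holds for all weights

The correction is an oblique projection, whose gain could be of order $(\|S\|/\theta)^{1/2}$. The usual Riccati bounds do not apply, because the weights are not bounded away from $0$ and $\infty$. For $r\in[0,\infty]$, let
$$\Gamma_r(\Sigma):=\Sigma-\frac{\Sigma ff^\top\Sigma}{r+f^\top\Sigma f}.$$

**Theorem 4.1.** Assume (P). Let $\Sigma_1>0$, $Q>0$ and
$$\Sigma_{k+1}=\kappa_kA\Gamma_{r_k}(\Sigma_k)A^\top+q_kQ,$$
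with arbitrary $\kappa_k\ge0$, $r_k\in[0,\infty]$ and $q_k>0$. Then $f^\top\Sigma_kf\ge c\|\Sigma_k\|$, where $c$ depends only on $A,f,Q,\Sigma_1$.

**Proof.** We have
$$x^\top\Gamma_r(\Sigma)x=\min_\alpha\{(x-\alpha f)^\top\Sigma(x-\alpha f)+r\alpha^2\}.$$
Thus $\Gamma_r$ is monotone, and $\Gamma_r(C\Sigma)\le C\Gamma_r(\Sigma)$ for $C\ge1$. Replace $\Sigma_1$ and $Q$ by other positive definite matrices, keeping the same scalars. By induction, the old and new sequences bound each other up to a fixed factor. We may therefore choose $\Sigma_1$ and $Q$ freely.

Let $B$ be upper bidiagonal, with diagonal $a_i^{1/n}$ and superdiagonal 1. It is TN. The pair $(B,\mathbf i_1^\top)$ is observable and $B$ is a polynomial in $B^n$, so $(B^n,\mathbf i_1^\top)$ is observable. Observable single-output pairs with the same characteristic polynomial are similar. We may thus take
$$A=B^n,\qquad f=\mathbf i_1,\qquad\Sigma_1=I,\qquad Q=\sum_{j=0}^{n-1}B^j\mathbf i_n\mathbf i_n^\top(B^j)^\top>0.$$

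Both stages now preserve the TN property. First,
$$\Gamma_r(\Sigma)=\Sigma-\beta\,\Sigma\mathbf i_1\mathbf i_1^\top\Sigma/\Sigma_{11}\quad\text{with }\beta\in[0,1],$$
and its minors are affine in $\beta$. At $\beta=1$, those that meet the first row or column vanish. The others equal $\det\Sigma[\{1\}\cup I,\{1\}\cup J]/\Sigma_{11}\ge0$. So $\Gamma_r(\Sigma)$ is TN if $\Sigma$ is.

Second, adding $q\ge0$ to the $(n,n)$ entry either leaves a minor unchanged or adds $q$ times a smaller minor. Hence $X\mapsto BXB^\top+q\mathbf i_n\mathbf i_n^\top$ preserves the TN property. Its $n$th iterate is $X\mapsto AXA^\top+qQ$.

In particular, $X=\Gamma_{r_k}(\Sigma_k)$ has nonnegative entries. The first row of $B^n$ is strictly positive, so
$$f^\top AXA^\top f\ge c\sum_{i,j}X_{ij}\ge c\|AXA^\top\|.$$
Since also $f^\top Qf\ge c\|Q\|$, the result follows. ∎

### 4.2 The volume spent on corrections

Put
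$$\omega:=\frac d{\gamma\theta},\qquad b:=\log\Big(1+\frac d\gamma\Big),\qquad\tilde S:=(S^{-1}+\omega ff^\top)^{-1}.$$
If $d>0$, then $f^\top e^++v=\gamma\operatorname{sgn}(y-f^\top\hat x)$. Consequently, at every correction,
$$e-e^+=\omega Sf\,(f^\top e^++v).\tag{5}$$
The inversion lemma and $\beta\ge d/(d+\gamma)$ give
$$S^+\le\tilde S\le S,\qquad\tilde S\ge e^{-b}S,\qquad\det\tilde S=e^{-b}\det S.\tag{6}$$

Call a correction, or its time instant, *ordinary* if $\theta\ge4(d+\gamma)^2$. In that case $\beta=d/(d+\gamma)$ and $S^+=(1-d^2/\theta)\tilde S\ge\frac34\tilde S$. Write $L_k:=\log(1+\|e_k\|)$.

**Lemma 4.2.** Under (P):

1. $\|S_k\|\le C\theta_k$, $\|K_k\|\le C$, $\|e_k\|^2\le C\theta_k$ and $L_{k+1}\le L_k+C$.
2. $b_k-C\le L_k\le C+\max_{k\le s<k+n}b_s$.
3. $S_{k+1}\le CA\tilde S_kA^\top$, and hence $\theta_{k+1}\le C\theta_k$. At ordinary instants,
$$S_{k+1}=\kappa_kA\tilde S_kA^\top+q_k\bar R,\qquad\tfrac34\le\kappa_k\le C.\tag{7}$$
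4. $\sum_{t\le k}b_t\le Ck$.

**Proof.** The recursion (1)–(2) has the form treated in Theorem 4.1. Together with (3) and the inclusion of the state, this gives item 1.

Let $D$ be the largest of $d_k,\dots,d_{k+n-1}$. For $0\le s<n$, the gain bound gives $e_{k+s}=A^se_k+O(1+D)$, so $f^\top A^se_k=O(1+D)$. Observability and (3) give item 2.

By (3), $\omega_k\le C\theta_k^{-1/2}$. Lemma 3.1(1) then gives $\tilde S_k\ge c\theta_k^{1/2}I\ge cq_kI$, and Lemma 3.1(2) gives the first part of item 3. At ordinary instants it also follows that $\mu_k\ge c$, which gives (7).

Finally, $\det S_{t+1}\le Ce^{-b_t}\det S_t$ and $\det S_t\ge c$. This gives item 4. ∎

## 5 Stability analysis and growth of the error

**Theorem 5.1 (boundedness).** Under (P), $E_k$ is bounded if and only if $a_2<1$.

**Proof.** Sufficiency is proved in Appendix A.1. Suppose that $a_2\ge1$ and that $E_k$ is bounded. Start from zero error and apply no noise up to time $T$, so that no correction occurs.

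By (1), $S_T$ is a positive combination of matrices $A^sQ(A^s)^\top$ with $Q\in\{\bar R,S_0^+\}$, and $\|S_T\|\to\infty$. For fixed $s_0$, the terms with $s<s_0$ add up to $O(\|S_T\|^{1/2})$, because $q_{T-1-s}^2=\operatorname{tr}S_{T-s}\le C^{s+1}\|S_T\|$.

By observability, $a_1$ has a single Jordan block. So $A^s/\|A^s\|$ tends to a rank-one matrix whose range is spanned by the unit eigenvector $\psi$ of $a_1$. It follows that $S_T/\|S_T\|\to\psi\psi^\top$.

The map induced by $A$ on $\mathbb R^n/\mathbb R\psi$ has the eigenvalue $a_2$. Hence there is $\varphi\ne0$ with $\varphi^\top\psi=0$ and $\varphi^\top A=a_2\varphi^\top$. From time $T$, apply a constant admissible $w$ with $\varphi^\top w>0$ for a fixed number $N$ of steps.

The $d_t$ are bounded by hypothesis. By (6) and Lemma 4.2(3), these $N$ steps are ordinary for large $T$, and $S_{T+s}$ lies between multiples of $A^sS_T(A^s)^\top$ that do not depend on $T$. Since $\theta\ge c\|S\|$, we get $\varphi^\top K_{T+s}\to0$. Therefore
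$$\varphi^\top e_{T+N}\ge N\varphi^\top w-o(1)\qquad(T\to\infty).$$
As $N$ is arbitrary, this is a contradiction. ∎

**Theorem 5.2 (order of growth).**

1. Under (P), $\log E_k\le C\sqrt k$.
2. Without assuming (P), suppose that the two largest distinct moduli of the eigenvalues satisfy $\rho_1>\rho_2>1$. Let $\mathcal U$ be the spectral subspace of modulus $\rho_1$. Suppose that none of the $p$ sensor vectors is orthogonal to $\mathcal U$, and that $p=1$ or $\dim\mathcal U=1$. Then $\log E_k\ge c\sqrt k$ for large $k$. Such an error is reached without noise, from an initial error exponentially small in $k$.

**Proof.** 1. Suppose $L_k=L$ is large. By Lemma 4.2(1), $L_t\ge L/2$ at the last $cL$ instants. By Lemma 4.2(2), each block of $n$ such instants contains one with $b_t\ge L/2-C$. Lemma 4.2(4) gives $cL^2\le Ck$. Finally, $\|e_k^+\|\le C\|e_k\|$.

2. Choose $z\ne0$ in the real invariant line or plane of an eigenvalue of modulus $\rho_2$, so that $c\rho_2^t\le\|A^tz\|\le C\rho_2^t$ for all $t\in\mathbb Z$. Scale it so that $|f^\top A^tz|\le\gamma$ for every sensor and all $t\le0$. Take $T=\lfloor k/2\rfloor$, $e_0^+=A^{-T}z$ and no noise. No correction occurs up to time $T$.

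Let $\Pi$ be the spectral projector with kernel $\mathcal U$, and let $g:=\log\big(\rho_1^2/\max(\rho_2^2,\rho_1)\big)>0$. Fix $0<\delta<\min(g/(2p),\log\rho_2)$. Put $N=\lfloor\sqrt T\rfloor$ and $M=e^{\delta\sqrt T}$. Suppose that $\|e_t^+\|\le M$ on $[T,T+N]$.

We show by induction that every correction in this interval is ordinary and has $d\le CM$. By (6), each earlier correction satisfies $S^+\ge S/(CM)$. Since $f\not\perp\mathcal U$, we have $\|f^\top A^t\|\ge\rho_1^te^{-o(t)}$. At the next correction, Lemma 3.1 therefore gives
$$\theta\ge\rho_1^{2T}e^{-p\delta T-o(T)}\ge e^{gT/2}\max(1,\|\Pi S\Pi^\top\|).$$
By Cauchy–Schwarz, $\|\Pi K\|\le e^{-gT/4}$.

If $p=1$, the bound $d\le CM$ follows from (3). If $\dim\mathcal U=1$, then $f^\top K=1$ forces $K$ to be bounded, so the intermediate errors within one time step are $O(M)$ and again $d\le CM$. The correction is ordinary because $\theta\ge e^{gT/2}$. This completes the induction.

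It follows that $\Pi e_{T+N}^+=A^Nz+o(1)$. Its norm is at least $c\rho_2^N$, which contradicts the assumed bound for large $T$. ∎

The next theorem gives the constant in the exponent.

**Theorem 5.3 (growth constant).** Assume (P), with distinct eigenvalues and $a_2>1$. Put $\ell_i:=\log a_i$ and $\sigma_i:=\max(2\ell_i,\ell_1)$, and define $c_\pm>0$ by
$$c_-^2:=2\max_{i:\,a_i>1}\ell_i\sum_{j<i}(\sigma_j-\sigma_i),\qquad c_+^2:=4\max_{i:\,a_i>1}\ell_i\sum_{j<i}(\ell_j-\ell_i).$$
Then
$$c_-\le\liminf_{k\to\infty}\frac{\log E_k}{\sqrt k}\le\limsup_{k\to\infty}\frac{\log E_k}{\sqrt k}\le c_+.$$
If, moreover, no index $i\ge4$ satisfies $1<a_i<\sqrt{a_1}$, then
$$E_k=\exp\big((c_-+o(1))\sqrt k\big).$$
This holds in particular when at most three eigenvalues exceed 1. The lower bound is reached without noise. It is also reached from zero initial error by a single process impulse of arbitrarily small fixed size.

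**Proof.** See Appendix A.2–A.4. ∎

**Remark 5.1.** An ISS estimate, even with an offset for the dead zone, would make $E_k$ bounded. The observability Gramian in the proof of [Bec20, Theorem 5.2] carries the algorithm's own weights $\omega$, which vanish when the prediction lies in the strip. If the hypothesis of that theorem is read as a property of the plant, the results above disprove its conclusion. If it is read as a condition on these weights, it fails along the trajectory with zero error and no noise. The inclusion $x_k\in\mathcal E(\hat x_k^+,S_k^+)$ is not affected.

## 6 EXAMPLES

Take $R=I$. The table evaluates the theorems and does not report simulations.

| $A$ | $f^\top$ | Behaviour of $E_k$ |
|---|---|---|
| $\operatorname{diag}(3,\frac12)$ | $(1,1)$ | bounded |
| double integrator | position | unbounded, at most $e^{C\sqrt k}$ |
| $\operatorname{diag}(3,2)$ | $(1,1)$ | $\log E_k/\sqrt k\to2\sqrt{\log2\,\log\frac32}\approx1.06$ |
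| $\operatorname{diag}(5,2)$ | $(1,1)$ | $\log E_k/\sqrt k\to\sqrt{2\log2\,\log5}\approx1.49$ |
| $\operatorname{diag}(4,3,2)$ | $(1,1,1)$ | $\log E_k/\sqrt k\to2\sqrt{\log2\,\log3}\approx1.75$ |

Measuring the whole state does not remove the bursts. For $A=\operatorname{diag}(3,2)$ with sensors $(1,1)$ and $(1,-1)$, Theorem 5.2(2) applies. In particular, one pass over the sensors need not put the estimate in both strips.

With two sensors, the upper bound of Theorem 5.2(1) can fail. Keep this $A$, use the sensors $\mathbf i_1,\mathbf i_2$ in that order, and let $(S_0^+)_{12}>0$. Take $e_0^+=\gamma2^{-T}\mathbf i_2$ and no noise, except $v_T=\gamma$ on the second sensor. Then $(S_T)_{12}\ge c6^T$ by (1), and $(S_T)_{22}\le4^Te^{o(T)}$ by Lemma 3.1(3). The first nontrivial correction occurs at time $T$ and has $d=\gamma$. It creates an error of at least $(3/2)^Te^{-o(T)}$.

## 7 CONCLUSION

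Under Assumptions 2.1 and (P), the switching gain tolerates exactly one mode that is not asymptotically stable. With two distinct eigenvalues above 1, the worst-case error is $e^{\Theta(\sqrt k)}$, and a long run of correct predictions is enough to cause it.

Three cases are not settled here. The constant is only bracketed when some $a_i$ with $i\ge4$ lies in $(1,\sqrt{a_1})$. The exact order is unknown when $a_2\ge1$ but there are not two distinct eigenvalues above 1. We also give no subexponential upper bound for negative or complex eigenvalues.

## A Appendix: Boundedness and burst analysis

### A.1 Boundedness when $a_2<1$

If $a_1<1$, then (4) bounds $S_k$ and hence the error. Otherwise, choose coordinates in which $A=\operatorname{diag}(a_1,A')$ with $\|A'\|<1\le a_1$. Suppose that
$$M:=\|e_k\|=\max_{t\le k}\|e_t\|$$
is large. Then $k\ge c\log M$. We show that $M$ is bounded independently of $k$ and of the trajectory.

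*Step 1: the first mode is nearly a longest axis.* Let $\chi(S):=(S^{-1})_{11}\operatorname{tr}S$. This quantity is scale invariant, and $\chi(ASA^\top)\le\chi(S)$. Since $1/(S^{-1})_{11}=\min_{x_1=1}x^\top Sx$ is superadditive, we also have $\chi(S+S')\le\max(\chi(S),\chi(S'))$.

At an ordinary instant,
$$\operatorname{tr}\tilde S=\operatorname{tr}S-\beta\|Sf\|^2/\theta\le(1-c\beta)\operatorname{tr}S,\qquad\omega\operatorname{tr}S\le CM\beta.$$
So $\chi(\tilde S)\le(1-c\beta)\chi(S)+CM\beta$. After a non-ordinary instant, $\|S\|\le CM^2$, and Lemma 3.1(1) gives $\chi(S)\le CM$. Induction with (7) yields
$$\theta_t(S_t^{-1})_{11}\le CM,\qquad t\le k.\tag{8}$$

*Step 2: large errors shrink the ellipsoid.* Put $k'=k-n^2$. Fix an integer $m$, to be chosen below, and let $C_m$ denote constants depending on it. On $[k'-m,k]$ we have $\|e_t\|\ge M/C_m$. For $t\in[k'-m,k']$, Lemma 4.2(3) gives
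$$S_{t+n^2}^{-1}\ge c\sum_{s=t}^{t+n^2-1}\omega_sg_sg_s^\top,\qquad g_s:=(A^\top)^{s-t-n^2}f.$$
By Lemma 4.2(2), at least $n$ of these weights are at least $M/(C_m\theta_t)$.

Any $n$ of the $g_s$ are independent. Indeed, for $x\ne0$, the function $s\mapsto f^\top A^sx$ is a nonzero real exponential polynomial of total order at most $n$, so it has at most $n-1$ real zeros [PSz76, Part V, Problem 75]. There are finitely many choices of the $n$ indices, and therefore
$$\theta_{t+n^2}\le C_m\theta_t/M.\tag{9}$$
Since $\theta_{t+n^2}\ge M^2/C_m$, we get $\theta_t\ge M^3/C_m$. All instants of $[k'-m,k']$ are thus ordinary when $M$ is large.

*Step 3: removing the stable response.* Put $t_0=\max(1,k-\lceil D\log M\rceil)$, where $D=-1/\log\|A'\|$. Define
$$z_{t_0}=e_{t_0}-e_{t_0,1}\mathbf i_1,\qquad z_{t+1}=Az_t+w_t-w_{t,1}\mathbf i_1.$$
Then $\|z_t\|\le CM$ on $[t_0,k]$, and $\|z_t\|\le C_m$ on $[k'-m,k]$.

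Let $\xi=e-z$ and $\xi^+=e^+-z$. By (5), $\tilde S^{-1}\xi^+=S^{-1}\xi-\omega f(f^\top z+v)$. Cauchy–Schwarz gives
$$(\xi^+)^\top\tilde S^{-1}\xi^+\le\xi^\top S^{-1}\xi+\omega(f^\top z+v)^2.$$
Moreover, $\xi_{t+1}=A\xi_t^++w_{t,1}\mathbf i_1$. Put $Z_t:=(\theta_t\xi_t^\top S_t^{-1}\xi_t)^{1/2}$. At ordinary instants, (7) and (8) give
$$Z_{t+1}\le2(\theta_{t+1}/\theta_t)^{1/2}Z_t+C\sqrt M\,(1+\|z_t\|).\tag{10}$$

At $t_0$, and after each non-ordinary instant, $Z_t\le CM^2$. As $k-t_0=O(\log M)$, (10) yields $Z_t\le M^{D'}$ on $[t_0,k]$, with $D'$ independent of $m$.

Now choose $m=n^2\lceil2D'\rceil$. By (9), $\theta_{k'}/\theta_{k'-m}\le C_mM^{-2D'}$. Iterating (10) gives $Z_{k'}\le C_m\sqrt M$. Since $\|\xi_t\|\le CZ_t$,
$$M/C_m\le\|e_{k'}\|\le C_m\sqrt M.$$
Hence $M$ is bounded. ∎

### A.2 A diagonal model of the ellipsoid

From now on, assume the hypotheses of Theorem 5.3. Use coordinates in which $A=\operatorname{diag}(a_i)$ and $f=(1,\dots,1)^\top$. Fix a large horizon $k$. By Theorem 5.2(1), $L_t$ and $b_t$ are $O(\sqrt k)$ for $t\le k$.

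Define $H_i(1)=1$. Let $H_i(t+1)=1$ if $t$ is not ordinary, and otherwise
$$H_i(t+1):=\kappa_ta_i^2\min(H_i(t),\theta_t)+q_t/\bar\mu.$$

**Lemma A.1.** For $t\le k$ and $j<i$, we have $H_i(t)\ge1$ and $1\le H_j(t)/H_i(t)\le(a_j/a_i)^{2k}$. Moreover,
$$e^{-C\sqrt k}\operatorname{diag}(H_i(t))\le S_t\le e^{C\sqrt k}\operatorname{diag}(H_i(t)).$$

**Proof.** The scalar inequalities follow by induction. At $t=1$, and after each non-ordinary instant, $cI\le S_t\le e^{C\sqrt k}I$. It remains to propagate the matrix bounds through ordinary instants.

We have $\tilde S_{ii}\le\min(S_{ii},C\theta)$. By (7), the inequalities $S_{ii}\le NH_i$ therefore persist once $N\ge C$. Also $S\le n\operatorname{diag}(S_{ii})$. This gives the upper bound.

If $S^{-1}\le N\operatorname{diag}(1/H_i)$, then $ff^\top\le nI$ gives
$$\tilde S^{-1}\le(N+nd/\gamma)\operatorname{diag}\big(1/\min(H_i,\theta)\big).$$
By (7), once $N\ge C$, the constant of the lower bound increases by at most $nd/\gamma$ per step. Its total increase is at most $ke^{C\sqrt k}$. ∎

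We use the four scales
$$\tau=\lceil k^{1/3}\rceil\ \ll\ \lambda=k^{2/5}\ \ll\ \Lambda=k^{3/5}\ \ll\ \Delta=k^{2/3}.$$
The symbol $\varepsilon$ stands for any scalar, vector or matrix of norm at most $e^{-\Delta/2+O(\Lambda)}$.

A *window* is an interval $[t_0,t_1]\subset[1,k]$ of length $O(\Lambda)$. On a window, put
$$h_i:=\log H_i(t_0),\qquad h_{n+1}:=0,\qquad u_t:=\log\theta_t,\qquad F(u):=\sum_{i=1}^n\min(h_i,u).$$
Let $z_t$ be the uncorrected error, given by $z_{t_0}=e_{t_0}$ and $z_{t+1}=Az_t+w_t$. There are numbers $\alpha_i$ such that, on the window,
$$z_{t,i}=\alpha_ia_i^t+O(k).\tag{11}$$
To see this, match the value at $t_1$ if $a_i>1$, and at $t_0$ otherwise.

**Lemma A.2.** For $t\le t'$ in a window:

1. $-C\le u_{t'}\le u_t+O(\Lambda)$ and $u_{t_0}=h_1+O(\Lambda)$.
2. $S_t$ lies between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$ times $\operatorname{diag}(e^{\min(h_i,u_t)})$.
3. $\sum_{t\le s<t'}b_s=F(u_t)-F(u_{t'})+O(\Lambda)$. In particular, consecutive values of $u_t$ differ by $O(\Lambda)$.
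4. If $u_t\ge h_i+\Delta$, then $K_{s,i}=\varepsilon$ for $t_0\le s\le t$, and $e_{s,i}=z_{s,i}+\varepsilon$ for $t_0\le s\le t+1$.

**Proof.** Item 1 follows from Lemmas 3.1, 4.2(3) and A.1.

For the upper bound in item 2, use $(S_t)_{ii}\le C^{t-t_0}(S_{t_0})_{ii}$ and $(S_t)_{ii}\le C\theta_t$. For the lower bound, suppose first that all instants of $[t_0,t)$ are ordinary. Then
$$H_i(t)\ge c^{\,t-t_0}\min(H_i(t_0),\theta_{t_0},\dots,\theta_{t-1}),$$
and item 1 and Lemma A.1 apply. Otherwise $u_t=O(\Lambda)$, and $S_t\ge cI$ suffices.

Item 2 gives $\log\det S_t=F(u_t)+O(\Lambda)$. At ordinary instants, (6) and Lemma 4.2(3) give
$$\log\det S_{s+1}=\log\det S_s-b_s+O(1).$$
At the other instants the same relation holds with $\le$. From the first non-ordinary instant on, $F(u_s)=O(\Lambda)$, so the remaining $b_s$ sum to $O(\Lambda)$. This proves the identity in item 3. The statement on consecutive values follows because $F$ has slope at least 1 below $h_1$.

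For item 4, Cauchy–Schwarz and items 1 and 2 give $|K_{s,i}|\le((S_s)_{ii}/\theta_s)^{1/2}=\varepsilon$. The sizes of the corrections, and their later amplification by $A$, are at most $e^{O(\Lambda)}$. ∎

### A.3 The error during a burst

A *burst* is a window on which $L_t\ge\lambda$, except possibly at its first $O(\lambda)$ instants. An instant $t$ is *regular of order* $j\in\{1,\dots,n\}$ if every $s\in[t-\tau,t]$ lies in the burst and satisfies
$$L_s\ge\lambda,\qquad h_{j+1}+\Delta<u_s<h_j-\Delta.$$
At such an instant, the modes $i>j$ have been essentially uncorrected since $t_0$. The next lemma shows that they determine the whole error.

**Lemma A.3.** If $t$ is regular of order $j$, there are vectors $p_i$ such that
$$e_t=\sum_{i>j}e_{t,i}\,p_i+O(C^\tau),\qquad\|p_i\|\le C^\tau,\qquad|f^\top p_i|\ge C^{-\tau}.$$

**Proof.** Bars denote restriction to the first $j$ coordinates. For $s\in[t-\tau,t]$, let $Y_s$ be the inverse of the leading $j\times j$ block of $S_s$. All these instants are ordinary, since $u_s>\Delta$. Lemmas 4.2(1) and A.2(2) give
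$$cI\le\theta_sY_s\le e^{O(\Lambda)}I.$$
The other entries of $S_s$ are $\varepsilon\theta_s$, by Cauchy–Schwarz. So is $q_s\le C\sqrt{\theta_s}$.

*Normal equations.* We have $\omega_s\theta_s\le e^{O(\Lambda)}$. Take the leading block of (7), using $\tilde S=S-\omega Sff^\top S/(1+\omega\theta)$, and invert it. This gives
$$Y_s+\omega_s\bar f\bar f^\top=\kappa_s\bar AY_{s+1}\bar A+\varepsilon/\theta_s.\tag{12}$$

Put $\xi_s:=\sum_{r=s}^{t-1}A^{s-r}(e_r-e_r^+)$. Then $\xi_t=0$ and $\xi_s=e_s-e_s^++A^{-1}\xi_{s+1}$. The last $n-j$ coordinates of $\xi_s$ are $\varepsilon$. Running (3) backwards from time $t$ gives
$$f^\top e_s^++v_s=\bar f^\top\bar A^{-1}\bar\xi_{s+1}+\eta_s,\qquad\eta_s=f^\top A^{s-t}e_t+O(C^\tau).$$
Combining this with (5) and (12), we obtain
$$Y_s\bar\xi_s=\kappa_s\bar AY_{s+1}\bar\xi_{s+1}+\omega_s\bar f\eta_s+\varepsilon/\theta_s.\tag{13}$$

By Lemmas 4.2(2) and A.2(3),
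$$u_{t-\tau}-u_t\ge c\tau\lambda-O(\Lambda)\ge\Delta.$$
Hence $Y_{t-\tau}=\varepsilon/\theta_t$. Let $\pi_s:=(\kappa_s\cdots\kappa_{t-1})^{-1}$ and $g_s:=\bar A^{s-t}\bar f$. Multiply (12) and (13) on the left by $\pi_s\bar A^{s-t}$, and (12) also on the right by $\bar A^{s-t}$. The sums over $t-\tau\le s<t$ telescope to
$$G:=\sum_s\pi_s\omega_sg_sg_s^\top=Y_t+\varepsilon/\theta_t\ge cI/\theta_t,\qquad\sum_s\pi_s\omega_sg_s\eta_s=\varepsilon/\theta_t.$$

Let $\mathcal Ly:=G^{-1}\sum_s\pi_s\omega_sg_sy_s$ be the corresponding weighted least-squares operator. We have shown that $\mathcal L\eta=\varepsilon$, where
$$\eta_s=g_s^\top\bar e_t+\sum_{i>j}a_i^{s-t}e_{t,i}+O(C^\tau).\tag{14}$$

*Interpolation.* We use Jacobi's formula [BT90], a consequence of Cramer's rule and Cauchy–Binet. It states that $\mathcal L$ is a convex combination of the operators $\mathcal L_J$ that solve $g_s^\top x=y_s$, $s\in J$, exactly. Here $J$ runs over the $j$-element sets for which this system is nonsingular.

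Consider a square matrix $(a_l^{s-t})$, with increasing $s\in[t-\tau,t]$ and increasing $l$. Its determinant is the product of $\prod_la_l^{-\tau}$, an ordinary Vandermonde determinant, and a Schur polynomial in the $a_l$. The Schur polynomial is nonzero, has nonnegative integer coefficients and has degree $O(\tau)$. The sign of the determinant therefore does not depend on the chosen instants, and its modulus lies between $C^{-\tau}$ and $C^\tau$.

It follows that $\|\mathcal L\|\le C^\tau$. Define
$$p_i:=\mathbf i_i-\big(\mathcal L(a_i^{s-t})_s,\ 0\big).$$
Then $\|p_i\|\le C^\tau$, and (14) gives the expansion of $e_t$. By the Schur complement formula, $f^\top p_i$ is a convex combination of the ratios
$$\frac{\det(a_l^{s-t})_{s\in J\cup\{t\},\ l\in\{1,\dots,j,i\}}}{\det(a_l^{s-t})_{s\in J,\ l\le j}}.$$
These ratios all have the same sign, and each has modulus at least $C^{-\tau}$. ∎

**Lemma A.4.** On a burst:

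1. All but $O(\lambda)$ instants are regular.
2. If $t$ is regular of order $j$, then $j<n$ and $L_t=\log\max_{i>j}|z_{t,i}|+O(\tau)$.
3. $\sum_t|L_t-b_t|=o(k)$.

**Proof.** Fix $l\le n+1$. Between the first and last instants with $|u_t-h_l|\le\Delta$, the $b_t$ sum to $O(\Delta)$, by Lemma A.2(3). After the first $O(\lambda)$ instants of the burst, every block of $n$ instants contributes at least $\lambda-C$. This interval therefore has length $O(\lambda+\Delta/\lambda)=O(\lambda)$.

The sequence $u_t$ stays in $[-C,h_1+O(\Lambda)]$ and moves by $O(\Lambda)=o(\Delta)$ per step. So $t$ is regular whenever $[t-\tau,t]$ lies past the initial instants and avoids these $n+1$ intervals. This proves item 1.

Item 2 follows from Lemmas A.3 and A.2(4), because $L_t\ge\lambda\gg\tau$.

At a regular instant, (11) gives
$$f^\top e_t=\sum_{i>j}\alpha_ia_i^t\,f^\top p_i+O(kC^\tau).$$
The $a_i$ are distinct. Hence, outside $O(\tau)$ instants, any two nonzero terms $|\alpha_ia_i^t|$ differ by a factor of at least $C^{3\tau}$, with $C>1$ as in Lemma A.3. The largest term then dominates the sum, and (3) gives $b_t=L_t+O(\tau)$.

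At the remaining $O(\lambda)$ instants, both $b_t$ and $L_t$ are $O(\sqrt k)$. The sum in item 3 is therefore $O(\Lambda\tau+\lambda\sqrt k)=o(k)$. ∎

### A.4 Proof of Theorem 5.3

*Lower bound.* Fix $i\ge2$ with $a_i>1$, a small $\delta\in(0,\gamma]$, and $T=k-\lceil\Lambda\rceil$. Take $e_0^+=\delta a_i^{-T}\mathbf i_i$ and no noise. Alternatively, take zero initial error and the single impulse $w_{T-1}=\delta\mathbf i_i$.

In both cases no correction occurs up to $T$, and $z_t=\delta a_i^{t-T}\mathbf i_i$ on the window $[T,k]$. Lemma 3.1 gives
$$c\max(a_j^2,a_1)^T\le(S_T)_{jj}\le\max(a_j^2,a_1)^Te^{o(T)}.$$
By Lemma A.1, $h_j=\sigma_jk+o(k)$. Since $\sigma_1>\sigma_i$, we have $u_T>h_i+\Delta$.

Let $t_1$ be the first instant after $T$ with $u_{t_1}<h_i+\Delta$. Up to that instant, $e_{t,i}=\delta a_i^{t-T}+\varepsilon$ by Lemma A.2(4). Because $L_t=O(\sqrt k)$, the instant $t_1$ exists and $t_1-T=O(\sqrt k)$. The interval $[T,t_1]$ is a burst. Lemmas A.2(3) and A.4 give
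$$\sum_{j<i}(h_j-h_i)-O(\Delta)\le\sum_{T\le t<t_1}b_t\le\frac{\ell_i}2(t_1-T)^2+o(k).$$
As $L_{t_1}\ge\ell_i(t_1-T)-O(1)$, it follows that
$$L_{t_1}^2\ge2k\,\ell_i\sum_{j<i}(\sigma_j-\sigma_i)-o(k).$$
By (3), $\log\|e_{t_1-1}^+\|\ge L_{t_1}-C$. Maximizing over $i$ gives the constant $c_-$.

*Upper bound.* Take any trajectory and any $t_1\le k$ with $L:=L_{t_1}\ge k^{9/20}$. Smaller values of $L$ are $o(\sqrt k)$ and can be ignored. Let $[t_0,t_1]$ be the maximal interval ending at $t_1$ on which $L_t\ge\lambda$.

By Lemma 4.2(2) and 4.2(4), its length is $O(k/\lambda)=O(\Lambda)$, so it is a burst. Also $L_{t_0}\le\lambda+C$, so its length is at least $ck^{9/20}\gg\lambda$. It therefore has a last regular instant $t^*$, and $t_1-t^*=O(\lambda)$.

Let $j$ be the order of $t^*$. By Lemmas 4.2(1) and A.4(2), and by (11), some $i>j$ satisfies
$$\log|\alpha_ia_i^{t^*}|\ge L-O(\lambda).$$
Since $u_{t^*}>h_i+\Delta$, Lemma A.2(4) applies to this mode on all of $[t_0,t^*]$. On that interval,
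$$L_t\ge L-\ell_i(t^*-t)-O(\lambda).$$
At $t=t_0$, this forces $\ell_i>0$ and $\ell_i(t^*-t_0)\ge L-O(\lambda)$. Sum the positive part of the inequality and use Lemmas A.4(3) and A.2(3):
$$\frac{L^2}{2\ell_i}\le\sum_{t_0\le t<t^*}b_t+o(k)\le F(h_1)-F(h_i)+o(k)=V_i+o(k),\tag{15}$$
where $V_i:=\sum_{l<i}(h_l-h_i)$. Lemma A.1 gives $h_l-h_i\le2(\ell_l-\ell_i)k$. This proves the bound $c_+$.

*Exact constant.* Under the additional hypothesis, it remains to show that
$$V_i\le k\sum_{l<i}(\sigma_l-\sigma_i)+o(k).$$
If $2\ell_i\ge\ell_1$, this is the bound just used. Otherwise $\sigma_i=\ell_1$, and the hypothesis leaves only $i\in\{2,3\}$. Lemmas 3.1 and A.1 give $h_l\le\sigma_lk+o(k)$ and $h_i\ge h_1/2-o(k)$.

If $i=2$, then
$$V_2\le h_1/2+o(k)\le(\sigma_1-\sigma_2)k+o(k).$$
If $i=3$, then $\sigma_1=2\sigma_3$, and
$$V_3=h_2+(h_1-2h_3)\le\sigma_2k+o(k)=(\sigma_1+\sigma_2-2\sigma_3)k+o(k).$$
In every case, (15) gives $L^2\le c_-^2k+o(k)$. ∎
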